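\documentclass[aps,prb,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof of the Band-Edge Delay-Time and\\ Thermopower Distributions of a Cauchy Scatterer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider non-interacting electrons in two single-mode tight-binding leads attached to a scatterer of $M$ sites. The Hamiltonian of the scatterer is real symmetric, with the Cauchy distribution matched to the leads at the Fermi energy. Abbout, Fleury, Muttalib and Pichard found that, at the band edges, the rescaled delay-time and low-temperature thermopower are distributed as for $M=2$. We give a short proof of this result from the symmetry of one $M\times M$ unitary matrix, with an error controlled uniformly in $M$ by their scaling parameter $\alpha$. A further change of variables solves the same model for every $M$ and every Fermi energy inside the band. This proves the $\alpha$-dependent crossover from the edge to the bulk as $M\to\infty$, which they had observed numerically.
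\end{abstract}

\maketitle

\section{Introduction}

The thermoelectric voltage across a chaotic quantum dot fluctuates around zero when the shape of the dot is varied~\cite{godijn}, so that a theory has to predict its whole distribution. At low temperature, the thermopower is proportional to $S_k=T'/T$, where $T$ is the transmission and the prime denotes the energy derivative at the Fermi energy $E_F$. The delay-times $\tau_j$ are the eigenvalues of the Wigner-Smith matrix~\cite{smith} $Q=-iS^{-1}S'$ (we set $\hbar=1$). Both quantities require the joint statistics of the scattering matrix $S$ and of its derivative.

These statistics are well understood when the conduction band is wide. For two single-mode contacts and time-reversal symmetry, $S$ belongs to the circular orthogonal ensemble (COE). Let $\Delta_F$ be the mean level spacing and $\tau_H=2\pi/\Delta_F$. Brouwer, Frahm and Beenakker~\cite{bfb} showed that the rates $\gamma_j=\tau_H/\tau_j$ have the density
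\begin{equation}
P(\gamma_1,\gamma_2)\propto|\gamma_1-\gamma_2|\,\gamma_1\gamma_2\,e^{-(\gamma_1+\gamma_2)/2}.
\label{bulk-tau}
\end{equation}
Without charging effects, the dimensionless thermopower $\sigma_k=S_k/\tau_H$ is distributed as~\cite{vlsb}
\begin{equation}
(\gamma_1^{-1}-\gamma_2^{-1})\cos\chi\,\sqrt{1/T-1}.
\label{bulk-sigma}
\end{equation}
Here $\chi$ is a uniform angle, $\sqrt T$ is uniform on $[0,1]$, and $\chi$, $T$ and $(\gamma_1,\gamma_2)$ are independent.

Abbout, Fleury, Muttalib and Pichard~\cite{afmp} discovered that other distributions take over near a band edge. In their model, two semi-infinite chains with hopping $t=1$ are attached to sites $1$ and $2$ of a scatterer with $M\geq2$ sites and real symmetric Hamiltonian $H$. For $|E|<2$, put
\begin{equation}
z=E/2+i\Gamma,\qquad \Gamma=\sqrt{1-E^2/4},
\end{equation}
so that $|z|=1$ and $z+z^*=E$. Each lead has self-energy $z^*$. If $W$ denotes the first two columns of the $M\times M$ identity matrix, then
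\begin{equation}
S=-1+2i\Gamma\,W^T\frac{1}{E-H-z^*WW^T}\,W
\label{S}
\end{equation}
and $T=|S_{12}|^2$. The Hamiltonian is drawn from the Cauchy ensemble of center $E_F/2$ and width $\Gamma_F=\Gamma(E_F)$,
\begin{equation}
P(dH)\propto|\det(z(E_F)-H)|^{-(M+1)}\prod_{j\leq l}dH_{jl},
\label{cauchy}
\end{equation}
and is held fixed when $S$ is differentiated. We adopt the scales of Ref.~\onlinecite{afmp}:
\begin{equation}
\tau_H=2M\Gamma_F,\quad \alpha=\frac{M\Gamma_F^3}{\pi},\quad
\bar\tau_j=\frac{\tau_j-1/(2\Gamma_F)}{\tau_H}.
\label{scales}
\end{equation}
We write $\bar\tau$ for one of the two $\bar\tau_j$ chosen at random, $\langle\cdot\rangle$ for the ensemble average, and $\|A\|^2=\tr A^\dagger A$.

The main result of Ref.~\onlinecite{afmp} will be proved in the following form, for the model (\ref{S})--(\ref{cauchy}) with $M\geq2$ and $|E_F|<2$.

(A) \emph{$S(E_F)$ is COE distributed. For $M=2$, no distribution of $H$ other than (\ref{cauchy}) has this property.}

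(B) \emph{For $M=2$, the variables $4\pi\alpha\bar\tau$ and $2\pi\alpha\sigma_k$ have, respectively, the densities on $(-1,1)$}
\begin{align}
p_\tau(x)&=\frac{1}{\pi\sqrt{1-x^2}},\label{edge-tau}\\
p_\sigma(x)&=\frac1\pi\ln\frac{1+\sqrt{1-x^2}}{|x|}.\label{edge-sigma}
\end{align}

(C) \emph{The same two variables converge in distribution to (\ref{edge-tau}) and (\ref{edge-sigma}) whenever $\alpha\to0$, whether $M$ is fixed or not. More generally, one can associate with $H$ a two-site scatterer, distributed according to (\ref{cauchy}) with $M=2$, whose scattering matrix $S_2$ satisfies at $E_F$}
\begin{equation}
S_2=S,\qquad \langle\|\Gamma_F^2S'-\Gamma_F^2S_2'\|\rangle\leq2\pi\alpha .
\label{coupling}
\end{equation}

We know of two earlier derivations, the original one and its multichannel extension by Abbout~\cite{abbout}. Both repartition the system to obtain a small energy-dependent effective Hamiltonian. Its distribution follows from two theorems on Cauchy matrices~\cite{hua,brouwer}, on their inverses and on their submatrices. Its energy derivative is then neglected~\cite{afmp} or replaced by a constant~\cite{abbout}, without an error estimate. Finally, the $M=2$ densities are computed from a joint density of eigenvalues.

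The proof below (Secs.~\ref{sec:derivative}--\ref{sec:edge} and Appendix~\ref{app:cayley}) needs none of these steps. An exact formula shows that $M$ enters $S'$ through a single term. The invariance of the COE then gives both the distribution of $S$ and a bound on that term. Section~\ref{sec:crossover}, which is not needed for (A)--(C), derives the edge-to-bulk crossover found numerically in Ref.~\onlinecite{afmp}.

Several of our ingredients are borrowed. The separation of a delay into an interior and an interference contribution goes back to Smith~\cite{smith,texier}. Equation~(\ref{stub}) has the form of the stub model of Brouwer and B\"uttiker~\cite{bb}. Its relation to a Cauchy Hamiltonian and its invariance were used in Ref.~\onlinecite{bfb} in the wide band limit, and Neretin~\cite{neretin} applied the same invariance argument to the classical groups. The bound (\ref{sumrule}) is a version of the sum rule for the mean delay~\cite{lyuboshitz}, also known as a quantum Kac formula~\cite{bgvw}. What we add is the observation that the stub form describes the tight-binding model exactly, interior amplitudes included, so that the sum rule controls the edge limit.

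\section{Energy Derivative of the Scattering Matrix}
\label{sec:derivative}

From now on, all quantities are evaluated at $E_F$ and the subscript $F$ is dropped. Blocks refer to the splitting $M=2+(M-2)$, the second block being empty if $M=2$. The matrix inverted in Eq.~(\ref{S}) is almost surely regular, since its determinant is a nonzero polynomial in $H$. Define the $(M-2)\times2$ matrix $Y$ by
\begin{equation}
\Psi\equiv\frac{1}{E-H-z^*WW^T}\,W=\begin{pmatrix}\Psi_1\\-iY\end{pmatrix}.
\label{Psi}
\end{equation}
Thus $1+S=2i\Gamma\Psi_1$, while $Y$ gives the amplitudes of the two scattering states on the interior sites.

The resolvent in Eq.~(\ref{Psi}) is symmetric and $1-(z^*)'=z'$. Therefore
\[
\Psi_1'=-\Psi^T\left[1-(z^*)'WW^T\right]\Psi=-z'\Psi_1^2+Y^TY .
\]
Using $\Gamma'=-E/(4\Gamma)$ and $z'=-iz/(2\Gamma)$, we obtain
\begin{align}
4\Gamma^2S'&=-E(1+S)+z(1+S)^2+2iK\nonumber\\
&=zS^2+2i\Gamma S-z^*+2iK,
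\label{riccati}
\end{align}
where
\begin{equation}
K=4\Gamma^3\,Y^TY.
\label{K}
\end{equation}
For a given $S$, the interior sites affect $S'$ only through $K$, and $K=0$ when $M=2$.

\section{Chaotic Scattering from a Single Circular Matrix}
\label{sec:circular}

The COE is the unique probability measure on symmetric unitary matrices which is invariant under $U\to VUV^T$ for every unitary $V$~\cite{dyson}. In particular it is invariant under $U\to e^{i\phi}U$, so that any given number is an eigenvalue with probability zero. For $H$ real symmetric, the matrix
\begin{equation}
U_0=(H-z^*)(z-H)^{-1}
\label{cayley}
\end{equation}
is COE distributed if and only if $H$ has the distribution (\ref{cauchy}). The short verification of this classical fact~\cite{hua} is given in Appendix~\ref{app:cayley}. When $M=2$ we have $S=U_0$, which proves (A) in that case.

For general $M$, Eq.~(\ref{Psi}) reads $(E-H)\Psi=W(1+z^*\Psi_1)$. Since $E=z+z^*$, it follows that
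\[
(z-H)\Psi=\begin{pmatrix}1\\ iz^*Y\end{pmatrix},\qquad
(H-z^*)\Psi=\begin{pmatrix}S\\ -izY\end{pmatrix}.
\]
The matrix $U_0$ maps the first of these to the second. We absorb the phases by setting $U=\Lambda U_0\Lambda$, where $\Lambda$ is block diagonal with blocks $1$ and $iz^*=(-iz)^{-1}$. Then $U$ is again COE distributed, and
\begin{equation}
U\begin{pmatrix}1\\Y\end{pmatrix}=\begin{pmatrix}S\\Y\end{pmatrix}.
\label{key}
\end{equation}
The Fermi energy has disappeared from this equation.

Let $u=U_{22}$. A nonzero vector fixed by $u$, completed by two zeros, would be fixed by the unitary matrix $U$. Hence $1-u$ is almost surely invertible, and
\begin{equation}
Y=\frac{1}{1-u}U_{21},\qquad S=U_{11}+U_{12}\frac{1}{1-u}U_{21}.
\label{stub}
\end{equation}
We now use the invariance of $U$ twice.

First, $S$ is symmetric by Eq.~(\ref{S}). It is unitary because Eq.~(\ref{key}) gives $1+Y^\dagger Y=S^\dagger S+Y^\dagger Y$. (This algebra holds at nearby energies as well, so $Q$ is Hermitian.) For a $2\times2$ unitary $V$, replacing $U$ by $(V\oplus1)U(V\oplus1)^T$ changes $S$ into $VSV^T$. The distribution of $S$ is therefore invariant, which proves (A).

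Second, unitarity gives
\begin{align*}
U_{21}U_{21}^\dagger&=1-uu^\dagger\\
&=(1-u)+(1-u^\dagger)-(1-u)(1-u^\dagger),
\end{align*}
so that $YY^\dagger=(1-u)^{-1}+(1-u^\dagger)^{-1}-1$. In terms of the eigenvalues $\lambda_j$ of $u$, which lie in the closed unit disk,
\[
\|Y\|^2=\sum_{j=1}^{M-2}\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2}.
\]
We replace $U$ by $e^{i\phi}U$ and average over $\phi$. Each term is a Poisson kernel of mean $1$, or vanishes if $|\lambda_j|=1$. Thus $\langle\|Y\|^2\rangle\leq M-2$, and
\begin{equation}
\langle\|K\|\rangle\leq4\Gamma^3(M-2)\leq4\pi\alpha .
\label{sumrule}
\end{equation}
This bound explains why the combination $M\Gamma^3$ governs the approach to the edge.

\section{Size-Independent Distributions at the Band Edges}
\label{sec:edge}

By (A) and Eq.~(\ref{cayley}), the $2\times2$ Hamiltonian $H_2=z-2i\Gamma(1+S)^{-1}$ is Cauchy distributed. Its scattering matrix $S_2$ equals $S$ at $E_F$ and obeys Eq.~(\ref{riccati}) with $K=0$. Hence $\Gamma^2(S'-S_2')=iK/2$, and Eq.~(\ref{sumrule}) proves Eq.~(\ref{coupling}).

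To obtain the two observables, put $X=zS$, which is also COE distributed. We multiply Eq.~(\ref{riccati}) by $-iS^{-1}/2$, with $S^{-1}=S^*$. Separately, we divide its off-diagonal element by $S_{12}$, using $(S^2)_{12}=S_{12}\tr S$ and $S_k=2\re(S_{12}'/S_{12})$. The results are
\begin{align}
2\Gamma^2Q-\Gamma&=\im X+S^{-1}K,\label{Q}\\
2\pi\alpha\sigma_k=\Gamma^2S_k&=\tfrac12\re\tr X-\im(K_{12}/S_{12}).\label{sigma}
\end{align}
The eigenvalues of the matrix (\ref{Q}) are the $4\pi\alpha\bar\tau_j$.

A symmetric unitary $2\times2$ matrix is a phase times a symmetric element of $SU(2)$:
\begin{equation}
X=e^{iv}\begin{pmatrix}n_0+in_2&in_1\\ in_1&n_0-in_2\end{pmatrix},
\label{sphere}
\end{equation}
where $\mathbf n=(n_0,n_1,n_2)$ is a real unit vector. This parametrization is two-to-one, and the invariant metric is $\tr dX^\dagger dX=2(dv^2+|d\mathbf n|^2)$. The COE is therefore obtained by taking $v$ and $\mathbf n$ independent and uniform. By Archimedes' theorem, each component of $\mathbf n$ is uniform on $[-1,1]$. In particular, $\sqrt T=|n_1|$ is uniform on $[0,1]$.

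The eigenvalues of $\im X$ are $\sin(v\pm\arccos n_0)$. Each is the sine of a uniform angle, and so has the density (\ref{edge-tau}). The variable $\frac12\re\tr X=n_0\cos v$ has the density
\[
\int_{|x|}^1\frac{dr}{\pi\sqrt{r^2-x^2}}=p_\sigma(x).
\]
Since $K=0$ for $M=2$, this proves (B).

For $M>2$, Weyl's inequality shows that the Hermitian term $S^{-1}K$ in Eq.~(\ref{Q}) moves each ordered eigenvalue by at most $\|K\|$, whose mean is at most $4\pi\alpha$. For the last term of Eq.~(\ref{sigma}), Markov's inequality with $\delta=(4\pi\alpha)^{1/3}$ gives
\begin{align*}
\Pr\left(|K_{12}/S_{12}|>\delta\right)&\leq\Pr(|n_1|<\delta)+\Pr(\|K\|>\delta^2)\\
&\leq2\delta .
\end{align*}
Both corrections thus tend to zero in probability as $\alpha\to0$, uniformly in $M$. This completes the proof of (C).

The same limits hold for any ensemble in which $S(E_F)$ is COE distributed and $K\to0$ in probability. The first condition alone is not enough. For instance, let $H_2$ be Cauchy distributed, let $\mathbf e=(1,0)^T$, and take
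\[
H=\begin{pmatrix}H_2-\mathbf e\mathbf e^T/\Gamma&\mathbf e\\ \mathbf e^T&E_F-\Gamma\end{pmatrix}.
\]
Eliminating the third site shows that $H$ and $H_2$ have the same $S(E_F)$. However, $K=\Gamma^{-1}(1+S)\mathbf e\mathbf e^T(1+S)$ diverges at the edge.

\section{Exact $\alpha$-Dependent Distributions}
\label{sec:crossover}

When $\alpha$ is not small, we need the full distribution of $Y$ in the Cauchy model. In Appendix~\ref{app:interior} we deduce from Eq.~(\ref{key}) that
\begin{equation}
S=R^2,\qquad Y=yR,
\label{factor}
\end{equation}
where $R$ is symmetric unitary and $y$ is a real $(M-2)\times2$ matrix, independent of $R$, with density
\begin{equation}
P(y)\propto\det(1+y^Ty)^{-(M+3)/2}.
\label{Py}
\end{equation}
Let $D=y^Ty/M$, with eigenvalues $d_1,d_2$. Then $K=4\pi\alpha RDR$. Since $R$ commutes with $\im X$, conjugating Eq.~(\ref{Q}) by $R$ shows that the $\bar\tau_j$ are the eigenvalues of
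\begin{equation}
\frac{\im X}{4\pi\alpha}+D .
\label{exact-tau}
\end{equation}
Likewise, Eq.~(\ref{sigma}) becomes (see Appendix~\ref{app:interior})
\begin{equation}
\sigma_k=\frac{n_0\cos v}{2\pi\alpha}+(d_1-d_2)\cos\chi\,\sqrt{1/n_1^2-1}.
\label{exact-sigma}
\end{equation}
In Eq.~(\ref{exact-tau}), $X$ and $D$ are independent. In Eq.~(\ref{exact-sigma}), $\chi$ is a uniform angle and $v$, $\mathbf n$, $\chi$ and $(d_1,d_2)$ are independent. Both formulas hold for every $M\geq2$ and $|E_F|<2$. To our knowledge they are new.

At a given $\alpha$, the size $M$ enters only through $D$. As $M\to\infty$, $D$ converges in distribution to $\Omega^{-1}$, where $\Omega$ is a real positive definite $2\times2$ matrix with the Wishart density
\begin{equation}
P(\Omega)\propto\det\Omega\;e^{-\tr\Omega/2}
\label{wishart}
\end{equation}
(Appendix~\ref{app:interior}). This gives our last result.

(D) \emph{In the model (\ref{S})--(\ref{cauchy}), let $M\to\infty$ and $\alpha\to\alpha_0\in(0,\infty]$. Then $(\bar\tau_1,\bar\tau_2)$ and $\sigma_k$ converge in distribution to the eigenvalues of (\ref{exact-tau}) and to (\ref{exact-sigma}), taken with $\alpha=\alpha_0$ and $D=\Omega^{-1}$. For $\alpha_0=\infty$, these are the bulk distributions given by (\ref{bulk-tau}) and (\ref{bulk-sigma}).}

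For the last assertion, the terms in $1/\alpha$ vanish, and the eigenvalues of $\Omega$ have exactly the density (\ref{bulk-tau}). The shift in Eq.~(\ref{scales}) plays no role in (D), since $\tau_j/\tau_H-\bar\tau_j=\frac14M^{-1/3}(\pi\alpha)^{-2/3}\to0$. For finite $\alpha_0$, the scaling condition is equivalent to $M^{2/3}(2-|E_F|)\to(\pi\alpha_0)^{2/3}$. This is the Tracy-Widom rescaling identified in Ref.~\onlinecite{afmp}.

That work compares thermopower densities in the $L^1$ norm, and the thermopower limits in (C) and (D) hold in this norm too. To see it, condition in Eq.~(\ref{exact-sigma}) on all variables except $v$, or except $\chi$ if $\alpha_0=\infty$. The rescaled thermopower is then an affine function of a variable with density (\ref{edge-tau}). With $y$ constructed as in Appendix~\ref{app:interior}, the coefficients converge in probability and the limiting slope is almost surely nonzero. The claim follows from the continuity of translations and dilations in $L^1$ and from bounded convergence.

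\section{Summary and Outlook}

For a real Cauchy scatterer between two single-mode leads, the edge distributions follow from two identities. Equation~(\ref{riccati}) confines the effect of the interior sites to the matrix $K$. Equation~(\ref{key}) shows by symmetry that $S$ is COE distributed and that the mean of $\|K\|$ is at most $4\pi\alpha$. For arbitrary $\alpha$, the delay matrix is unitarily equivalent to the two-site matrix plus an independent non-negative matrix, which tends to the wide band result as $M\to\infty$. Negative delays are therefore due to the two-site term alone.

All these statements concern the ensemble (\ref{cauchy}), which is matched to the leads at $E_F$. We make no claim about a Gaussian Hamiltonian near its own spectrum edge, for which $U$ is not COE distributed. Equation~(\ref{riccati}) remains valid in that case and may be a useful starting point.

\appendix

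\section{Cayley transform of a Cauchy matrix}
\label{app:cayley}

A symmetric unitary matrix has commuting real and imaginary parts, and hence a real orthonormal eigenbasis. The map (\ref{cayley}) is therefore a bijection from real symmetric matrices onto the symmetric unitary matrices without eigenvalue $-1$, a set of full COE measure. By uniqueness, the COE is the normalized volume of the invariant metric $\tr dU_0^\dagger dU_0$. Since $U_0=-1+2i\Gamma(z-H)^{-1}$, we have in a real eigenbasis of $H$, with eigenvalues $E_j$,
\[
(dU_0)_{jl}=\frac{2i\Gamma\,dH_{jl}}{(z-E_j)(z-E_l)} .
\]
The density of this volume with respect to $\prod_{j\leq l}dH_{jl}$ is thus proportional to
\[
\prod_{j\leq l}\frac{1}{|z-E_j||z-E_l|}=|\det(z-H)|^{-(M+1)},
\]
which is Eq.~(\ref{cauchy}).

\section{Study of the interior amplitudes}
\label{app:interior}

This appendix is used only in Sec.~\ref{sec:crossover}. We need one Jacobian. On $n\times n$ real symmetric matrices, the map $w\mapsto LwL$ with $L$ positive definite has Jacobian $(\det L)^{n+1}$, as is seen by diagonalizing $L$.

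\subsection{Distribution of $y$}

The following substitution is a block version of Hua's row-by-row integration~\cite{hua,brouwer}. Let
\[
Z=i\,\frac{1+U}{1-U}=\begin{pmatrix}a&b^T\\ b&c\end{pmatrix}.
\]
The map (\ref{cayley}) with $z=i$ sends $-Z$ to $-U$. Hence $Z$ is real symmetric, with density proportional to $|\det(Z+i)|^{-(M+1)}$. Applying $Z(1-U)=i(1+U)$ to the column with blocks $1$ and $Y$, and using Eq.~(\ref{key}), we find $a(1-S)=i(1+S)$ and $b(1-S)=2iY$. Thus
\[
S=(a-i)(a+i)^{-1},\qquad Y=b(a+i)^{-1}.
\]
This is Eq.~(\ref{factor}), with $y=b(1+a^2)^{-1/2}$ and $R=(1+a^2)^{1/2}(a+i)^{-1}$.

Now write $c=yay^T+LwL$, where $L=(1+yy^T)^{1/2}$. Since $b(a+i)^{-1}b^T=y(a-i)y^T$, the Schur complement of $a+i$ in $Z+i$ is $L(w+i)L$, and
\[
\det(Z+i)=\det(a+i)\,(\det L)^2\det(w+i).
\]
The change of variables $(a,y,w)\mapsto(a,b,c)$ is triangular, with Jacobian $|\det(a+i)|^{M-2}(\det L)^{M-1}$. The density of $(a,y,w)$ is therefore proportional to
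\[
|\det(a+i)|^{-3}\,(\det L)^{-(M+3)}\,|\det(w+i)|^{-(M+1)} .
\]
It factorizes, and $(\det L)^2=\det(1+y^Ty)$. This proves Eq.~(\ref{Py}) and the independence of $y$ and $R$.

\subsection{Limit of large $M$}

We use the standard Gaussian representation of a matrix Student distribution~\cite{dickey}. Take $\Omega$ with the density (\ref{wishart}), and an independent $(M-2)\times2$ matrix $\Xi$ of independent standard Gaussian entries. The density of $y=\Xi\,\Omega^{-1/2}$ is proportional to
\[
\int_{\Omega>0}d\Omega\,(\det\Omega)^{M/2}e^{-\tr(\Omega B)/2}\propto(\det B)^{-(M+3)/2},
\]
where $B=1+y^Ty$ and we substituted $\Omega\to B^{-1/2}\Omega B^{-1/2}$. This is Eq.~(\ref{Py}). Hence $D$ is distributed as $\Omega^{-1/2}(\Xi^T\Xi/M)\Omega^{-1/2}$, which tends to $\Omega^{-1}$ by the law of large numbers.

\subsection{Thermopower}

Let $s_1,s_2,s_3$ be the Pauli matrices. The density (\ref{Py}) is invariant under $y\to yO$ for $O$ orthogonal. We may therefore write
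\[
D=\frac{d_1+d_2}{2}+\frac{d_1-d_2}{2}(s_3\cos\psi+s_1\sin\psi),
\]
with $\psi$ uniform and independent of $(d_1,d_2,R)$. The columns $p,q$ of $R$ are orthonormal, so $q=e^{i\beta}s_2p^*$ for some real $\beta$. The numbers $m_\mu=p^Ts_\mu p^*$ form a real unit vector, the Bloch vector of $p^*$. From $s_3s_2=-is_1$ and $s_1s_2=is_3$ we get
\[
(p^Tq,\;p^Ts_3q,\;p^Ts_1q)=e^{i\beta}(m_2,\;-im_1,\;im_3).
\]
Since $S_{12}=p^Tq$ and $K_{12}=4\pi\alpha\,p^TDq$, we have $T=m_2^2$ and
\begin{align*}
-\frac{1}{2\pi\alpha}\im\frac{K_{12}}{S_{12}}
&=(d_1-d_2)\frac{m_1\cos\psi-m_3\sin\psi}{m_2}\\
&=(d_1-d_2)\cos\chi\,\sqrt{1/T-1}.
\end{align*}
Here $\chi-\psi$ depends on $R$ only, so $\chi$ is again uniform and independent of $(d_1,d_2,R)$. Inserting this in Eq.~(\ref{sigma}), with $T=n_1^2$, gives Eq.~(\ref{exact-sigma}).

\end{document}
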